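# The Price of Attaining Both the Korostelev and the Pinsker Constant on the Sphere

Claude

*Autonomous unpublished manuscript*

Proposed running head: Two Minimax Constants, One Estimator

**Abstract**

A function on the unit sphere $S_d$ is observed in Gaussian white noise. Exact asymptotic minimax risks are considered for the uniform norm over a Hölder class of order $0<\beta\le1$ and for the $L_2$-loss over a Sobolev ball of order $s>0$. It is shown that one estimator can attain both if and only if $s<\beta$ or $s\ge s^*$, where $s^*\in(\beta,\beta+d/2)$ solves an explicit equation. For every $s$, the smallest uniform norm constant of an $L_2$-efficient estimator is found. When $\beta<s<s^*$, an estimator with the minimax uniform norm constant misses the $L_2$ rate by a power of the noise size. This power is determined, and it is attained without knowledge of the Sobolev ball. For $\beta<s<\beta+d/2$, both minimax risks are also found over the intersection of the two classes, where they are never attained together.

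**Key Words:** asymptotic minimax risk, exact constants, Gaussian white noise, loss adaptation, Pinsker constant, spherical data, uniform norm.

## 1 Introduction

Let $S_d\subset\mathbf R^{d+1}$, $d\ge1$, be the unit sphere, with surface measure $\mu$ and geodesic distance $\delta$. We observe

$$dX(x)=f(x)\,d\mu(x)+\epsilon\,dW(x),\qquad x\in S_d,$$

where $W$ is Gaussian white noise. An estimator $\hat f$ means a family of estimators indexed by $\epsilon$, and limits are taken as $\epsilon\to0$.

Throughout, $0<\beta\le1$ and $L>0$ are fixed and known. For $s,M>0$ put

$$\Lambda(\beta,L)=\{f:|f(x)-f(y)|\le L\delta(x,y)^\beta\text{ for all }x,y\},\qquad \Sigma(s,M)=\{f\in L_2:\|\Delta^{s/2}f\|_2^2\le M\}.$$

Here $\Delta$ is the nonnegative Laplace–Beltrami operator. Its eigenvalues are $\sigma_k=k(k+d-1)$, with multiplicities $\tau_k\asymp k^{d-1}$. Let $w$ be a bounded, continuous, nondecreasing loss function, and let

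$$p=\frac{2\beta}{2\beta+d},\qquad \psi=(\epsilon^2\log\epsilon^{-2})^{p/2}.$$

The two maximal risks over a class $\mathcal F$ are

$$r_\epsilon(\hat f,\mathcal F)=\sup_{f\in\mathcal F}E_f\,w\big(\psi^{-1}\|\hat f-f\|_\infty\big),\qquad R_\epsilon(\hat f,\mathcal F)=\sup_{f\in\mathcal F}E_f\|\hat f-f\|_2^2 .$$

Klemelä (1999) carried the theorems of Korostelev (1993) and Pinsker (1980) over to the sphere. He showed that

$$\inf_{\hat f}r_\epsilon(\hat f,\Lambda(\beta,L))\to w(C_0),\qquad C_0=L^{1-p}\left(\frac{(\beta+d)d^2}{\mu_{d-1}\beta^2}\right)^{p/2},\tag{1}$$

where $\mu_{d-1}=2\pi^{d/2}/\Gamma(d/2)$, and that

$$\inf_{\hat f}R_\epsilon(\hat f,\Sigma(s,M))\sim R_\epsilon^*=\frac{((2s+d)M)^{d/(2s+d)}}{d}\left(\frac{2s\epsilon^2}{(s+d)(d-1)!}\right)^{2s/(2s+d)}.\tag{2}$$

He states (1) for $\beta<1$. The proofs below also cover $\beta=1$.

A kernel estimator is used for (1) and a series estimator for (2). We ask whether two estimators are really needed, and if so, how much of one optimum must be given up to keep the other.

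We say that $\hat f$ *attains the constant* $c$ on $\mathcal F$ if

$$\sup_{f\in\mathcal F}P_f(\|\hat f-f\|_\infty>c'\psi)\to0\quad\text{for every }c'>c.$$

This is equivalent to $\limsup r_\epsilon(\hat f,\mathcal F)\le w(c)$ for all $w$. We call $\hat f$ *efficient* on $\Sigma(s,M)$ if $R_\epsilon(\hat f,\Sigma(s,M))\sim R^*_\epsilon$.

For $s\ge\beta$ define

$$a_s=\left(1-\frac{2(s-\beta)}{d}\right)_+^{1/2},\qquad t_s=\left(\frac{2(s-\beta)}{2s+d}\right)^{1/2},$$

and let

$$Q(s)=\begin{cases}1,&s<\beta,\\ 2^{d/(2\beta)},&s=\beta,\\ \max\{1,\;a_s+t_s\},&s>\beta.\end{cases}$$

**Theorem 1** *Let $s,M>0$.*

*(i) Some estimator is efficient on $\Sigma(s,M)$ and attains the constant $Q(s)^pC_0$ on $\Lambda(\beta,L)$.*

*(ii) Every estimator with $R_\epsilon(\hat f,\Sigma(s,M))=O(R^*_\epsilon)$ satisfies*

$$\liminf_{\epsilon\to0}r_\epsilon(\hat f,\Lambda(\beta,L))\ge w\big(Q(s)^pC_0\big).$$

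The function $a_s+t_s$ is strictly concave on $[\beta,\beta+d/2]$. It equals one at $s=\beta$, has slope $+\infty$ there, and is less than one for $s\ge\beta+d/2$. Hence the equation $a_s+t_s=1$ has a unique root $s^*>\beta$, and $s^*<\beta+d/2$. Therefore *an efficient estimator attaining $C_0$ exists if and only if $s<\beta$ or $s\ge s^*$.* The answer does not depend on $L$ or $M$.

We can also prescribe the uniform norm constant and ask for the best $L_2$-risk.

**Theorem 2** *Let $q\ge1$. There is an estimator $\hat f$, not depending on $s$ or $M$, which attains $q^pC_0$ on $\Lambda(\beta,L)$ and has the following properties for all $s,M>0$.*

*(i) If $s\ne\beta$ and $Q(s)\le q$, then $\hat f$ is efficient on $\Sigma(s,M)$.*

*(ii) If $s>\beta$ and $Q(s)>q$, then $R_\epsilon(\hat f,\Sigma(s,M))=O(\epsilon^{e(s,q)})$, where*

$$e(s,q)=\frac{4\beta+2d(q-a_s)^2}{2\beta+d}<\frac{4s}{2s+d}.$$

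*Every estimator attaining $q^pC_0$ on $\Lambda(\beta,L)$ has maximal $L_2$-risk at least $\epsilon^{e(s,q)+o(1)}$ on $\Sigma(s,M)$.*

*(iii) $R_\epsilon(\hat f,\Sigma(\beta,M))=O(\psi^2)$. If $Q(\beta)>q$, every estimator attaining $q^pC_0$ on $\Lambda(\beta,L)$ has maximal $L_2$-risk at least of order $\psi^2$ on $\Sigma(\beta,M)$.*

For example, let $d=2$ and $\beta=1/2$, so that $s^*\approx1.339$, and take $s=1$. The minimax $L_2$-risk is of order $\epsilon$. For estimators attaining $C_0$, the best exponent of $\epsilon$ falls from $1$ to $e(1,1)\approx0.781$. Accepting a uniform norm constant 6.5 per cent above $C_0$ restores both the rate and the constant in (2).

The conflict is not caused by the use of two different classes. It remains when the signal is known to belong to both.

**Theorem 3** *Let $\beta<s<\beta+d/2$ and $\mathcal F=\Lambda(\beta,L)\cap\Sigma(s,M)$. Put*

$$C_1=\max\left\{a_s^p,\ \tfrac12(1+a_s)^p\right\}C_0,\qquad C_2=(a_s+t_s)^pC_0 .$$

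*Then $C_1<C_2$, and the following hold.*

*(i) $\inf_{\hat f}R_\epsilon(\hat f,\mathcal F)\sim R^*_\epsilon$.*

*(ii) $\inf_{\hat f}r_\epsilon(\hat f,\mathcal F)\to w(C_1)$.*

*(iii) Some estimator is efficient on $\Sigma(s,M)$ and attains $C_2$ on $\mathcal F$. Every estimator with $R_\epsilon(\hat f,\mathcal F)=O(R^*_\epsilon)$ satisfies $\liminf r_\epsilon(\hat f,\mathcal F)\ge w(C_2)$.*

Informally, the sum $a_s+t_s$ arises as follows. Up to logarithmic factors, the sphere has room for $N=\epsilon^{-2d/(2\beta+d)}$ bumps of height $\psi$, and a function in the Sobolev ball can have $N^{a_s^2}$ of them. Measure signal strength in units of $\sqrt{2\log N}$ standard deviations. The noise lowers some bump by $a_s$ units, and the uniform norm does not allow that bump to be missed. The $L_2$ rate, however, forces the estimator to ignore most observations below $t_s$ units. Thus bumps weaker than $a_s+t_s$ units cannot all be recovered, whereas a bump of height $C_0\psi$ has a strength of one unit.

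Korostelev's theorem was extended to higher smoothness by Donoho (1994) and to regression on compact manifolds by Bubenik, Carlsson, Kim and Luo (2010). The closest work on two simultaneous losses concerns rates. Cai, Low and Zhao (2007), building on Brown and Low (1996), proved that an estimator with the optimal $L_2$ rate on a Besov ball loses a logarithmic factor at points when the global and pointwise rates differ. Schmidt-Hieber (2013) obtained the optimal rates on Hölder balls for all $L_p$-losses at once, including the uniform norm, and asked when estimators that are optimal for two losses can be merged. We know of no earlier treatment of this question for the constants (1) and (2).

Several of our tools are borrowed. Confining one estimator to a neighbourhood of another is the limited translation idea of Efron and Morris (1971); see also Bickel and Ritov (2003). Thresholds driven by estimated sparsity appear in Abramovich, Benjamini, Donoho and Johnstone (2006), although our threshold is different. Lemma 7 is a one-sided form of the support recovery bounds of Genovese, Jin, Wasserman and Yao (2012) and Butucea, Ndaoud, Stepanova and Tsybakov (2018).

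The upper bounds of Theorems 1 and 2 are proved in Section 2, and their lower bounds in Section 3. Section 4 contains the proof of Theorem 3. Two auxiliary lemmas are in the Appendix.

## 2 The Upper Bound

The letters $c$ and $C$ denote positive constants independent of $\epsilon$ and $f$, and $\epsilon$ is always sufficiently small. An event holds *with high probability* if its probability tends to one. It holds *nearly surely* if its complement has probability $O(\epsilon^k)$ for every $k$. Both are meant uniformly over the class under discussion.

Put

$$\ell=\log\epsilon^{-2},\qquad\gamma=\ell^{-1/4},\qquad N=\epsilon^{-2d/(2\beta+d)},\qquad u=\sqrt{2\log N}.$$

Then $\ell^CN^{-c\gamma^2}\to0$, and

$$\psi^2=\epsilon^2N\ell^p,\qquad R^*_\epsilon\asymp\epsilon^2N^{1-t_s^2}\quad(s\ge\beta).\tag{3}$$

For a fixed $q>0$ let

$$\rho=q^pC_0\psi,\qquad h=(\rho/L)^{1/\beta},\qquad K_x(y)=\big(1-(\delta(x,y)/h)^\beta\big)_+ .$$

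Thus $h^{-d}\asymp N\ell^{p-1}$ and $\psi^2h^d\asymp\epsilon^2\ell$. Polar coordinates give

$$\int K_x\,d\mu\sim\frac{\mu_{d-1}\beta h^d}{(\beta+d)d},\qquad \int K_x^2\,d\mu\sim p\int K_x\,d\mu,\qquad \rho\|K_x\|_2\sim q\epsilon u.\tag{4}$$

Define the kernel operator and its noise by

$$Ag(x)=\frac{\int K_xg\,d\mu}{\int K_x\,d\mu},\qquad Z=\epsilon AW,$$

and set

$$b=\rho\left(1-\frac{\int K_x^2\,d\mu}{\int K_x\,d\mu}\right),\qquad\nu=u\,(\operatorname{Var}Z(x))^{1/2}.$$

On the support of $K_x$ we have $L\delta(x,\cdot)^\beta=\rho(1-K_x)$. Together with (4), this yields

$$\|Af-f\|_\infty\le b\quad(f\in\Lambda(\beta,L)),\qquad b\sim(1-p)\rho,\qquad q\nu\sim p\rho.\tag{5}$$

A centred normal variable $\xi$ with variance at most $\varsigma^2$ satisfies

$$E(|\xi|-y)_+^2\le\varsigma^2e^{-y^2/(2\varsigma^2)},\qquad y\ge0.\tag{6}$$

Since $\operatorname{Var}Z(x)\le C\epsilon^2N$, it follows that

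$$E\|(|Z|-t\nu)_+\|_2^2\le C\epsilon^2N^{1-t^2},\qquad t\ge0.\tag{7}$$

We split the data into a coarse part and a detail. Fix a smooth function $\varphi\ge0$ supported in $[-1,1]$, with $\varphi(0)>0$. Let $H=\psi^{1/\beta}\ell^2$, and let $B$ be the averaging operator whose kernel is proportional to $\varphi(\|x-y\|^2/H^2)$. Put

$$V=\mathrm{Id}-(\mathrm{Id}-B)^{d+1},\qquad G=VX,\qquad D=AX-AG.$$

With $v=f-Vf$ and $Z'=\epsilon VW$, we have

$$G=f-v+Z',\qquad D=Av+Z-AZ'.\tag{8}$$

By Lemma 10(a), $\|Z'\|_\infty\le\gamma\nu$ nearly surely. On this event, Lemma 9(a) gives, for $f\in\Lambda(\beta,L)$,

$$|D-v|\le b+|Z|+2\gamma\nu\quad\text{on }S_d.\tag{9}$$

Now let $q\ge1$. The amount of large detail is measured by $\hat a=\alpha(\Psi(D))$, where

$$\Psi(g)=\epsilon^{-1}\big\|(|g|-(1+\gamma)\nu)_+\big\|_2,\qquad\alpha(y)=\left(\frac{\log(1+y^2)}{\log N}\right)^{1/2}.$$

Write $\Theta_\lambda(y)=\operatorname{sign}(y)(|y|-\lambda)_+$ for soft thresholding, and define

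$$F=G+\Theta_{\hat t\nu}(D),\qquad\hat t=(q-\hat a)_++3\gamma.\tag{10}$$

The estimator of Theorem 2 will be an efficient estimator confined to a narrow band around $F$. We first control $\hat a$.

**Lemma 4** *For $f\in\Lambda(\beta,L)$, nearly surely $\alpha(\Psi(Av))\le\hat a+\gamma$. For $f\in\Sigma(s,M)$ with $s>\beta$, nearly surely $\hat a\le a_s+\gamma$.*

*Proof.* The number $\epsilon\Psi(g)$ is the $L_2$-distance from $g$ to a convex set. Hence $\Psi$ is convex and $\epsilon^{-1}$-Lipschitz. The operator $A(\mathrm{Id}-V)$ has norm at most $2^{d+1}$ on $L_2$. Thus $\Psi(D)$ is a $2^{d+1}$-Lipschitz function of the coefficients of $W$ in an orthonormal basis. Gaussian concentration gives $|\Psi(D)-E\Psi(D)|\le\ell$ nearly surely.

By Jensen's inequality, $E\Psi(D)\ge\Psi(Av)$. In the other direction,

$$\epsilon\Psi(D)\le\|Av\|_2+\|(|Z|-\nu)_+\|_2+\|(|AZ'|-\gamma\nu)_+\|_2 .$$

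By (6), (7) and Lemma 10(a), this gives $E\Psi(D)\le\epsilon^{-1}\|v\|_2+C$.

Consequently, nearly surely,

$$1+\Psi(Av)^2\le\ell^C(1+\Psi(D)^2).$$

For $f\in\Sigma(s,M)$, Lemma 9(c) also gives $1+\Psi(D)^2\le\ell^CN^{a_s^2}$ nearly surely. Take logarithms, and use the subadditivity of the square root together with $(C\log\ell/\log N)^{1/2}\le\gamma$. $\square$

Next comes the uniform error.

**Lemma 5** *For $f\in\Lambda(\beta,L)$, with high probability,*

$$\|F-f\|_\infty\le b+(q+8\gamma)\nu\sim q^pC_0\psi .$$

*Proof.* Put $a=\alpha(\Psi(Av))$ and $\mathcal D=\{x:|Av(x)|\ge(1+2\gamma)\nu\}$. Both are nonrandom. The function $g=(|Av|-(1+\gamma)\nu)_+$ belongs to $\Lambda(\beta,2^{d+1}L)$. It satisfies $\|g\|_2^2\le\epsilon^2N^{a^2}$, and $g\ge\gamma\nu$ on $\mathcal D$. By Lemmas 4 and 10, with high probability,

$$\|Z'\|_\infty\le\gamma\nu,\qquad\|Z\|_\infty\le(1+\gamma)\nu,\qquad\sup_{\mathcal D}|Z|\le(\min\{\hat a,1\}+2\gamma)\nu .$$

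Outside $\mathcal D$, Lemma 9(a) and (9) bound both $|v|$ and $|D-v|$ by $b+(1+3\gamma)\nu$. Since $\Theta_{\hat t\nu}(D)$ lies between $0$ and $D$, the same bound holds for $|\Theta_{\hat t\nu}(D)-v|$.

On $\mathcal D$, (9) and $q\ge1$ give

$$|\Theta_{\hat t\nu}(D)-v|\le\hat t\nu+|D-v|\le b+\big[(q-\hat a)_++\min\{\hat a,1\}+7\gamma\big]\nu\le b+(q+7\gamma)\nu .$$

Finally, $F-f=\Theta_{\hat t\nu}(D)-v+Z'$, and (5) applies. $\square$

For two estimators $\tilde f$ and $F$, let $[\tilde f]_F(x)$ be the point of the interval $[F(x)-\gamma\nu,F(x)+\gamma\nu]$ nearest to $\tilde f(x)$. Considering separately the cases where $f(x)$ is below, in and above this interval, we get

$$\big|[\tilde f]_F-f\big|^2\le|\tilde f-f|^2+(|F-f|-\gamma\nu)_+^2 .\tag{11}$$

The next lemma bounds the last term. It allows any $q>0$, because it will be used again in Section 4.

**Lemma 6** *Let $s>\beta$ and $t\ge0$. Suppose that an estimator $F$ satisfies $|F-G|\le|\Theta_{\hat t\nu}(D)|$, where $\hat t\ge0$ always and $\hat t\ge t+2\gamma$ nearly surely on $\Sigma(s,M)$. Then*

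$$\sup_{f\in\Sigma(s,M)}E_f\|(|F-f|-\gamma\nu)_+\|_2^2=o\big(R^*_\epsilon+\epsilon^2N^{1-t^2}\big).$$

*Proof.* If $\hat t\ge t+2\gamma$ and $\|Z'\|_\infty\le\gamma\nu$, then (8) gives

$$(|F-f|-\gamma\nu)_+\le|v|+|Av|+(|Z|-(t+\gamma)\nu)_+ .$$

The first two terms contribute $o(R^*_\epsilon)$ by Lemma 9(c). The third contributes at most $C\epsilon^2N^{1-t^2-\gamma^2}$ by (7).

On the complementary event, the same inequality holds with the last term replaced by $|Z|+|Z'|+|AZ'|$. These variables have bounded fourth moments. By the Cauchy–Schwarz inequality, their contribution is $O(\epsilon^k)$ for every $k$. $\square$

*Upper bounds of Theorem 2.* Order an orthonormal basis of spherical harmonics by degree, and let $\theta_j$ be the coefficients of $f$. Let $\tilde f$ be the blockwise Stein estimator with weakly geometric blocks. Uniformly in $f\in L_2$, it satisfies

$$E_f\|\tilde f-f\|_2^2\le(1+o(1))\min_\lambda\sum_j\big((1-\lambda_j)^2\theta_j^2+\epsilon^2\lambda_j^2\big)+C\epsilon^2\ell^2 .$$

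The minimum is over nonincreasing sequences in $[0,1]$ that vanish for $j>\epsilon^{-2}$ (Tsybakov, 2009, Section 3.6).

We also need Pinsker's (1980) theorem in the following form. Let $\zeta\asymp\epsilon^{2/(2s+d)}$ solve

$$\epsilon^2\sum_{k\ge1}\tau_k\sigma_k^s\big((\zeta^2\sigma_k)^{-s/2}-1\big)_+=M,\tag{12}$$

and put $\lambda(y)=(1-y^{s/2})_+$. Then

$$R^*_\epsilon\sim\epsilon^2\sum_k\tau_k\lambda(\zeta^2\sigma_k)=M\zeta^{2s}+\epsilon^2\sum_k\tau_k\lambda(\zeta^2\sigma_k)^2 .\tag{13}$$

Inserting the weights $\lambda(\zeta^2\sigma_k)$ in the oracle inequality shows that $\tilde f$ is efficient on every $\Sigma(s,M)$. Inserting the projection onto degrees at most $N^{1/d}$, and using Lemma 9(b), gives

$$R_\epsilon(\tilde f,\Lambda(\beta,L))=O(\epsilon^{2p})=o(\psi^2).\tag{14}$$

With $F$ from (10), define

$$\hat f=\begin{cases}[\tilde f]_F,&\text{if }\ \|[\tilde f]_F-\tilde f\|_2\le2\mu(S_d)^{1/2}\rho,\\ \tilde f,&\text{otherwise.}\end{cases}$$

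For $f\in\Lambda(\beta,L)$, Lemma 5 and (14) show that the first case occurs with high probability. Hence $\hat f$ attains $q^pC_0$.

We always have $\|\hat f-\tilde f\|_2\le C\psi$. This gives efficiency for $s<\beta$, because then $\psi^2=o(R^*_\epsilon)$. It also gives the upper bound in (iii).

Let $s>\beta$. By Lemma 4, Lemma 6 applies with $t=q-a_s$. The right side of (11) bounds $|\hat f-f|^2$ in both cases of the definition. Thus

$$R_\epsilon(\hat f,\Sigma(s,M))\le(1+o(1))R^*_\epsilon+o\big(\epsilon^2N^{1-(q-a_s)^2}\big).$$

In view of (3), this proves (i) and the upper bound in (ii). $\square$

*Proof of Theorem 1(i).* For $s\ne\beta$, take $q=Q(s)$ above.

Let $s=\beta$ and fix $0<\eta<1$. We first modify Pinsker's filter so that its uniform bias is small on the Hölder class. Put $\lambda_\eta=\min\{1,(1+\eta)\lambda\}$. The function $(\lambda_\eta(-\log z)-z)/(z(1-z))$ extends continuously to $[0,1]$. By the Weierstrass theorem, there is a polynomial $\Pi$ such that

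$$|\Pi(e^{-y})-\lambda_\eta(y)|\le\eta e^{-y}(1-e^{-y}),\qquad y\ge0 .$$

It follows that

$$|1-\Pi(e^{-y})|\le(1+\eta)y^{\beta/2},\qquad|\Pi(e^{-y})|\le(1+\eta)\lambda(y)+\eta e^{-y}.$$

Let $\tilde f=\Pi(e^{-\zeta^2\Delta})X$. Since $\sum_k\tau_ke^{-2\zeta^2\sigma_k}=O(\zeta^{-d})$, (13) gives

$$R_\epsilon(\tilde f,\Sigma(\beta,M))\le(1+C\eta+o(1))R^*_\epsilon,\tag{15}$$

with $C$ independent of $\eta$.

The heat operator $e^{-\tau\Delta}$ is an averaging operator. Applied to the function $y\mapsto1-x'y$ and evaluated at $x$, it gives $1-e^{-d\tau}\le d\tau$. By Jensen's inequality, $\|e^{-\tau\Delta}f-f\|_\infty\le C\tau^{\beta/2}$ on $\Lambda(\beta,L)$. Because $\Pi(1)=1$, we obtain $\|E_f\tilde f-f\|_\infty\le C_\eta\epsilon^p$ on this class.

Take $q=1/2$ in the definition of $A$. Let $f^\circ(x)$ be the point nearest to $\tilde f(x)$ in the interval with centre $AX(x)$ and radius $b+\eta\psi$. For $f\in\Lambda(\beta,L)$, Lemma 10(b) and (5) give, with high probability,

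$$\|f^\circ-f\|_\infty\le2b+(1+\gamma)\nu+\eta\psi\sim(2^{1-p}C_0+\eta)\psi .$$

Moreover, $\tilde f(x)-AX(x)$ is normal. Its mean is at most $b+C_\eta\epsilon^p$ in absolute value, and its variance is $O(\epsilon^{2p})$. Since $\psi=\epsilon^p\ell^{p/2}$, (6) yields

$$E_f\|f^\circ-\tilde f\|_2^2\le C\epsilon^{2p}\exp(-c_\eta\ell^p).$$

Use $f^\circ$ if $\|f^\circ-\tilde f\|_2\le\epsilon^p/\ell$, and use $\tilde f$ otherwise. This estimator satisfies (15) and attains $2^{1-p}C_0+\eta$ on $\Lambda(\beta,L)$. As $2^{1-p}=Q(\beta)^p$, it remains to let $\eta$ tend to zero sufficiently slowly with $\epsilon$. $\square$

## 3 The Lower Bound

All the lower bounds rest on one fact: a set which contains every signal must also contain many false positives. Let $\Phi$ be the standard normal distribution function.

**Lemma 7** *Let $y_i=m_n\omega_i+\xi_i$, $i=1,\dots,n$, where the $\omega_i$ are Bernoulli$(\pi_n)$, the $\xi_i$ are $N(0,1)$, and all are independent. Suppose that, as $n\to\infty$,*

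$$\pi_n=n^{a^2-1+o(1)}\le\tfrac12,\qquad m_n\sim m\sqrt{2\log n},$$

*where $0<a\le1$, $0\le t<1$ and $0<m<a+t$. Put $I=\{i:\omega_i=1\}$ and $k=n\Phi(-t\sqrt{2\log n})/8$. Then every set $\hat I$ computed from the $y_i$, possibly with independent randomization, satisfies*

$$P\big(I\subset\hat I,\ |\hat I\setminus I|\le k\big)\to0 .$$

*Proof.* We may assume $t\le m$, since otherwise replacing $t$ by $m$ only increases $k$. Let $T=\{i:y_i\ge t\sqrt{2\log n}\}$. The variable $|T\setminus I|$ is binomial with mean at least $4k=n^{1-t^2+o(1)}$. It is therefore at least $2k$ with probability tending to one. In that case, $|\hat I\setminus I|\le k$ implies $|T\setminus\hat I|\ge k$.

Given the data and the randomization, the $\omega_i$ are independent. For $i\in T$, the posterior odds of $\omega_i=1$ are at least

$$z_n=\pi_n\exp\big(m_nt\sqrt{2\log n}-m_n^2/2\big).$$

Hence

$$P\big(I\subset\hat I,\ |T\setminus\hat I|\ge k\big)\le(1+z_n)^{-k}\le(1+kz_n)^{-1}.$$

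This tends to zero, because $kz_n=n^{a^2-(m-t)^2+o(1)}$. $\square$

We now place bumps on the sphere. Fix $\beta\le s<\beta+d/2$, $q>0$ and $0<\eta<1/2$, and let $\rho$ and $h$ be as in Section 2. Mollify the function $\min\{1-\eta,(1-\eta/2-|z|^\beta)_+\}$ with a sufficiently narrow even kernel. The result is a smooth even function $\phi$ which equals $1-\eta$ near zero and satisfies

$$0\le\phi(z)\le(1-|z|^\beta)_+,\qquad|\phi(z)-\phi(z')|\le|z-z'|^\beta .$$

Let $x_1,\dots,x_n$ be a maximal $2^{1/\beta}h$-separated subset of $S_d$. Then $n\asymp h^{-d}$. The functions

$$J_i=\rho\,\phi(\delta(x_i,\cdot)/h)$$

belong to $\Lambda(\beta,L)$ and are nonzero on disjoint caps. By (4), $\|J_i\|_2\sim q'\epsilon u$ for some $0<q'\le q$. Also $J_i=(1-\eta)\rho$ on a cap $O_i$ with $\mu(O_i)\asymp h^d$.

Consider $f=\sum_i\theta_iJ_i$ with $|\theta_i|\le1$. If $J_i(y)>0$ and $J_j(z)>0$ with $i\ne j$, then

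$$|f(y)-f(z)|\le2\rho-L\delta(x_i,y)^\beta-L\delta(x_j,z)^\beta\le L\delta(y,z)^\beta .$$

Here we used $2\rho\le L\delta(x_i,x_j)^\beta$ and the triangle inequality for $\delta^\beta$. Any other pair of points involves at most one bump. Thus $f\in\Lambda(\beta,L)$.

For each integer $j\ge0$ we have $\|\Delta^jJ_i\|_2^2\le C\psi^2h^{d-4j}$. Choose $2j\ge s$, and use the disjointness of the caps and the inequality

$$\|\Delta^{s/2}f\|_2\le\|f\|_2^{1-s/(2j)}\|\Delta^jf\|_2^{s/(2j)}.$$

This gives

$$\|\Delta^{s/2}f\|_2^2\le Ch^{2\beta+d-2s}\,\#\{i:\theta_i\ne0\}.$$

So there is an integer $n_s\le n$, with

$$n_s\asymp h^{2(s-\beta)-d}=N^{a_s^2+o(1)},$$

such that $f\in\mathcal F=\Lambda(\beta,L)\cap\Sigma(s,M)$ whenever at most $n_s$ coefficients are nonzero.

We use two priors, each with independent $\omega_i$.

- The *sparse prior* is $f=\sum_{i\le n}\omega_iJ_i$, with $\omega_i$ Bernoulli$(n_s/(2n))$.
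- The *sign prior* is $f=\sum_{i\le n_s}(2\omega_i-1)J_i$, with $\omega_i$ Bernoulli$(1/2)$.

Under either prior, $P(f\in\mathcal F)\to1$.

**Lemma 8** *For every estimator $\hat f$, each of the following events has probability tending to one under the joint law of $f$ and $X$.*

*(a) For the sparse prior, with $0\le t<1$ and $q<a_s+t$:*

$$\|\hat f-f\|_\infty>(1-2\eta)\rho\quad\text{or}\quad\|\hat f-f\|_2^2\ge\epsilon^2N^{1-t^2+o(1)},$$

*where the term $o(1)$ is nonrandom.*

*(b) For the sparse prior, with $q<1+a_s$: $\ \|\hat f-f\|_\infty\ge(1-\eta)\rho/2$.*

*(c) For the sign prior, with $q<a_s$: $\ \|\hat f-f\|_\infty\ge(1-\eta)\rho$.*

*(d) For the sign prior, with $s=\beta$ and $q<1/2$:*

$$\|\hat f-f\|_\infty>(2-3\eta)\rho\quad\text{or}\quad\|\hat f-f\|_2^2\ge c\psi^2 .$$

*Proof.* Under the sparse prior, the statistics $\int J_i\,dX/(\epsilon\|J_i\|_2)$ follow the model of Lemma 7 with $a=a_s$ and $m=q'$. Under the sign prior, add $\|J_i\|_2/\epsilon$ to the first $n_s$ of these statistics. They then follow the same model with $n_s$ observations, $a=1$ and $m=2q'/a_s$. In both cases the remaining part of $X$ is independent noise. Let $\bar f_i$ be the mean of $\hat f$ over $O_i$.

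For (a), take $\hat I=\{i:\bar f_i\ge\eta\rho\}$. If $\|\hat f-f\|_\infty\le(1-2\eta)\rho$, then $I\subset\hat I$. Each $i\in\hat I\setminus I$ contributes at least $\eta^2\rho^2\mu(O_i)\asymp\epsilon^2\ell$ to $\|\hat f-f\|_2^2$. Lemma 7 applies with $k=N^{1-t^2+o(1)}$.

For (b), take $\hat I=\{i:\bar f_i>(1-\eta)\rho/2\}$. For (c), take $\hat I=\{i\le n_s:\bar f_i>0\}$. If the asserted inequality fails, then $\hat I=I$. In both cases $m<a+1$, so Lemma 7 applies with $t$ close to one.

For (d), take $\hat I=\{i\le n_s:\bar f_i\ge-(1-2\eta)\rho\}$. If $\|\hat f-f\|_\infty\le(2-3\eta)\rho$, then $I\subset\hat I$. Again each false positive contributes at least $\eta^2\rho^2\mu(O_i)$. Since $m<1$, Lemma 7 applies with $t=0$ and $k=n_s/16\asymp h^{-d}$. $\square$

*Proof of Theorem 1(ii).* Apply Lemma 8(c) with $s=\beta$, and let $q\uparrow1$ and $\eta\downarrow0$. This gives the lower bound $w(C_0)$ for all estimators, and settles every case with $Q(s)=1$.

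Next let $\beta<s<\beta+d/2$, and suppose that $R_\epsilon(\hat f,\mathcal F)=O(R^*_\epsilon)$. Given $q<a_s+t_s$, choose $0\le t<t_s$ with $q<a_s+t$. By (3) and Markov's inequality, the second alternative in Lemma 8(a) has probability tending to zero. Letting $q\uparrow a_s+t_s$ and $\eta\downarrow0$, we obtain

$$\liminf r_\epsilon(\hat f,\mathcal F)\ge w\big((a_s+t_s)^pC_0\big).\tag{16}$$

This covers $\beta<s<s^*$.

For $s=\beta$ we have $R^*_\epsilon=o(\psi^2)$. The same argument with Lemma 8(d) gives the bound $w(2^{1-p}C_0)$. $\square$

*Lower bounds of Theorem 2.* Suppose that $\hat f$ attains $q^pC_0$ on $\Lambda(\beta,L)$. In case (ii), take any $t\in(q-a_s,1)$. Choose $q_1\in(q,a_s+t)$, and then $\eta$ such that $(1-2\eta)q_1^p>q^p$. Apply Lemma 8(a) with $q_1$ in place of $q$. Its first alternative has probability tending to zero, so

$$R_\epsilon(\hat f,\Sigma(s,M))\ge\epsilon^2N^{1-t^2+o(1)}.$$

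Letting $t\downarrow q-a_s$ gives the exponent $e(s,q)$.

In case (iii), $q^p<2^{1-p}$. Choose $q_1<1/2$ and $\eta$ such that $(2-3\eta)q_1^p>q^p$, and apply Lemma 8(d) in the same way. $\square$

## 4 Estimation on the Intersection

This section proves Theorem 3. Write $a=a_s$.

Since $2s+d\le4d$, we have $2t_s\ge(1-a^2)^{1/2}\ge1-a$. Hence

$$(a+t_s)^p\ge2^{-p}(1+a)^p>\tfrac12(1+a)^p .$$

As $t_s>0$, it follows that $C_2>C_1$. The lower bound in (ii) follows from Lemma 8(b) and (c). The lower bound in (iii) is (16).

*Upper bounds in (ii) and (iii).* Let $t=0$ for (ii) and $t=t_s$ for (iii). We use the construction of Section 2 with two parameters,

$$q_1=a+t,\qquad q_2=1+a,$$

and mark the corresponding objects by the subscripts $1$ and $2$. The coarse estimator $G$ is common to both. Put

$$\bar\rho=\max\{\rho_1,\rho_2/2\},\qquad Y=\Theta_{(t+2\gamma)\nu_1}(D_1).$$

Thus $\bar\rho=C_1\psi$ in case (ii) and $\bar\rho=C_2\psi$ in case (iii). Define $F=G+Y^\circ$, where

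$$Y^\circ(x)=\begin{cases}Y(x),&\text{if }|D_2(x)|>(1+3\gamma)\nu_2,\\ \operatorname{sign}(Y(x))\min\{|Y(x)|,\bar\rho\},&\text{otherwise.}\end{cases}$$

Let $f\in\mathcal F$, and let $\mathcal D$ be the set of points within distance $h_2$ of $\{|v|\ge\gamma\nu_2\}$. By Lemmas 9 and 10, with high probability,

$$\|Z'\|_\infty\le\gamma\min\{\nu_1,\nu_2\},\qquad\|Z_2\|_\infty\le(1+\gamma)\nu_2,\qquad\sup_{\mathcal D}|Z_i|\le(a+\gamma)\nu_i\quad(i=1,2).$$

We show that on this event $|Y^\circ-v|\le\bar\rho+o(\psi)$ everywhere.

Outside $\mathcal D$, both $|v|$ and $|A_2v|$ are at most $\gamma\nu_2$. By (8), $|D_2|\le(1+3\gamma)\nu_2$. Hence $|Y^\circ|\le\bar\rho$, and the claim holds.

On $\mathcal D$, (5) and (9) give

$$|Y-v|\le b_1+(a+t)\nu_1+o(\psi)\le\bar\rho+o(\psi).$$

This is enough where $Y^\circ=Y$. Otherwise we may assume by symmetry that $Y>Y^\circ=\bar\rho$. Then $v\ge-o(\psi)$ by the last display, while

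$$v\le|D_2|+|D_2-v|\le b_2+(1+a)\nu_2+o(\psi)\le2\bar\rho+o(\psi).$$

So the claim holds at these points too.

Since $F-f=Y^\circ-v+Z'$, the estimator $F$ attains $\bar\rho/\psi$ on $\mathcal F$. This proves (ii).

For (iii), take an efficient $\tilde f$ and form $[\tilde f]_F$ with $\nu=\nu_1$. This estimator attains $C_2$ on $\mathcal F$. Because $|F-G|\le|Y|$, it is efficient by (3), (11) and Lemma 6.

*Proof of (i).* Only the lower bound is needed. We check that Pinsker's Gaussian prior is concentrated on $\mathcal F$. Fix $0<\eta<1$, and let $\zeta$ solve (12). Let $f$ have mean zero over the sphere, and let its coefficients of degree $k\ge1$ be independent centred normal variables with variances

$$\vartheta_k=(1-\eta)\epsilon^2\big((\zeta^2\sigma_k)^{-s/2}-1\big)_+ .$$

By (13), the Bayes risk is

$$\sum_{k\ge1}\tau_k\frac{\epsilon^2\vartheta_k}{\epsilon^2+\vartheta_k}\ge(1-\eta+o(1))R^*_\epsilon .$$

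The variable $\|\Delta^{s/2}f\|_2^2$ is a weighted sum of independent $\chi_1^2$ variables. Its mean is $(1-\eta)M$ and its largest weight is $O(\zeta^d)$. By Bernstein's inequality, it exceeds $M$ with probability at most $\exp(-c\zeta^{-d})$.

Fix $s'\in(\beta,s)$. By rotation invariance,

$$\operatorname{Var}\big(\Delta^{s'/2}f(x)\big)=\frac1{\mu(S_d)}\sum_{k\ge1}\tau_k\sigma_k^{s'}\vartheta_k\le C\zeta^{s+d}\sum_{1\le k\le1/\zeta}k^{d-1+2s'-s}\le C\zeta^{c}.$$

Hence $E\|\Delta^{s'/2}f\|_{L_j}^j=O(\zeta^{cj/2})$ for every integer $j\ge2$. When $s'-d/j>\beta$, the Sobolev embedding theorem bounds the $\beta$-Hölder constant of $f$ by a multiple of $\|\Delta^{s'/2}f\|_{L_j}$. By Markov's inequality, $f\in\Lambda(\beta,L)$ nearly surely.

Let $\mathcal F_0$ consist of the members of $\mathcal F$ with mean zero. This set is closed, convex and bounded in $L_2$. Projecting an estimator onto it does not increase the loss at any $f\in\mathcal F_0$. Therefore, for every $\hat f$, the Bayes risk is at most

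$$R_\epsilon(\hat f,\mathcal F)+E\big[(\sqrt M+\|f\|_2)^2\,\mathbf 1\{f\notin\mathcal F_0\}\big].$$

The last term is $o(R^*_\epsilon)$ by the Cauchy–Schwarz inequality. Letting $\eta\downarrow0$ completes the proof. $\square$

## Appendix

Lemma 9 collects the approximation properties used above, and Lemma 10 the bounds for the noise. The notation is that of Section 2, with any fixed $q>0$.

The kernels of $A$ and $B$ depend only on distance. These operators therefore commute and act as scalars on each eigenspace of $\Delta$. They are contractions on both $L_2$ and $L_\infty$. We write $V=UB$, where $U=\sum_{i=0}^d(\mathrm{Id}-B)^i$. At each point, $U$ is integration against a signed measure of total variation at most $2^{d+1}$.

**Lemma 9** *The following bounds are uniform in $f$.*

*(a) If $f\in\Lambda(\beta,L)$, then $v$ and $Av$ belong to $\Lambda(\beta,2^{d+1}L)$, and $\|v-Av\|_\infty\le b+\gamma\nu$.*

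*(b) If $f\in\Lambda(\beta,L)$, its $L_2$-distance from the span of the harmonics of degree at most $k$ is $O(k^{-\beta})$.*

*(c) If $s>\beta$ and $f\in\Sigma(s,M)$, then $\|v\|_2^2\le\ell^C\epsilon^2N^{a_s^2}$ and $\|v\|_2^2=o(R^*_\epsilon)$.*

*Proof.* (a) Given $x$ and $y$, rotate a plane containing both so that $x$ goes to $y$. This rotation moves no point of $S_d$ further than $\delta(x,y)$. Since $A$ and $B$ commute with rotations, they do not increase Hölder constants. This proves the first assertion.

The kernel of $B$ is supported in a cap of radius $O(H)$. Its second derivative along any great circle is $O(H^{-d-2})$ and has integral zero. Hence the second derivatives of $Bf$ along great circles are $O(H^{\beta-2})$.

Expand $Bf$ along the great circles through $x$. The linear term cancels in $ABf(x)$, by the symmetry of $K_x$. Therefore

$$\|(\mathrm{Id}-A)Vf\|_\infty\le2^{d+1}\|(\mathrm{Id}-A)Bf\|_\infty\le Ch^2H^{\beta-2}\le C\psi\ell^{-2}\le\gamma\nu .$$

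Now use $v-Av=(\mathrm{Id}-A)f-(\mathrm{Id}-A)Vf$ and (5).

(b) Use the operator $B$ with $1/k$ in place of $H$. Then $\|f-Bf\|_2\le Ck^{-\beta}$, and the derivative bound above gives $\|\Delta Bf\|_2\le Ck^{2-\beta}$. The part of $Bf$ of degree above $k$ has norm at most $k^{-2}\|\Delta Bf\|_2$.

(c) By the Funk–Hecke formula, the multiplier $B_k$ of $B$ in degree $k$ is an average of $P_k(\cos\theta)$ over $0\le\theta\le CH$. Here $P_k$ is the zonal polynomial of degree $k$, which satisfies $|P_k|\le P_k(1)=1$ on $[-1,1]$. Bernstein's inequality for trigonometric polynomials gives

$$|1-B_k|\le\min\{2,CkH\}.$$

With $\bar s=\min\{s,d+1\}$, we obtain $|1-B_k|^{2(d+1)}\le CH^{2\bar s}\sigma_k^s$. Thus

$$\|v\|_2^2\le CH^{2\bar s}\le\ell^C\epsilon^{4\bar s/(2\beta+d)}=\ell^C\epsilon^2N^{1-2(\bar s-\beta)/d}.$$

If $s\le d+1$, both assertions follow from $s>\beta$. If $s>d+1$, the bound is $o(\epsilon^2)$, because $d+1>\beta+d/2$. $\square$

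**Lemma 10** *(a) The variances of $Z'(x)$ and $AZ'(x)$ are at most $C\psi^2\ell^{-3}$, and nearly surely $\|Z'\|_\infty\le\gamma\nu$.*

*(b) With high probability, $\|Z\|_\infty\le(1+\gamma)\nu$.*

*(c) Fix $c_1,c_2,c_3>0$. Let $a\ge0$ and $g\in\Lambda(\beta,2^{d+1}L)$ be nonrandom, with $\|g\|_2^2\le\ell^{c_1}\epsilon^2N^{a^2}$. Let $\mathcal D$ be the set of points within distance $c_2h$ of $\{|g|\ge c_3\gamma\psi\}$. Then $\sup_{\mathcal D}|Z|\le(a+\gamma)\nu$ with high probability, uniformly in $a$ and $g$.*

*Proof.* The field $Z$ has standard deviation $\nu/u$, and

$$E|Z(x)-Z(y)|^2\le C(\nu/u)^2(\delta(x,y)/h)^{2\beta}.$$

Let $O$ be any cap of radius $h$. Dudley's entropy bound gives $E\sup_O|Z|\le C\nu/u$. The Gaussian concentration inequality then gives

$$P\Big(\sup_O|Z|>(C+y)\nu/u\Big)\le e^{-y^2/2},\qquad y\ge0.\tag{17}$$

Both inequalities can be found in Giné and Nickl (2016, Chapter 2).

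The same argument applies to $\epsilon BW$ on caps of radius $H$. This field has standard deviation at most $C\epsilon H^{-d/2}\le C\psi\ell^{-3/2}$. Take $y=\ell$, cover the sphere by $O(H^{-d})$ caps, and use $Z'=U(\epsilon BW)$. This proves (a), the variance bounds following from Minkowski's inequality.

Suppose now that a set is covered by $\ell^CN^{a^2}$ caps of radius $h$. Since $\gamma u\to\infty$, (17) shows that $|Z|$ exceeds $(a+\gamma)\nu$ somewhere on this set with probability at most

$$\ell^CN^{a^2-(a+\gamma/2)^2}\le\ell^CN^{-\gamma^2/4}\to0 .$$

Taking $a=1$ proves (b).

For (c), choose a maximal $h$-separated subset of $\{|g|\ge c_3\gamma\psi\}$, and let $k$ be its size. Around each of its points, $|g|\ge c_3\gamma\psi/2$ on a cap of radius $c\gamma^{1/\beta}h$. These caps are disjoint, so

$$k\,\gamma^{2+d/\beta}\psi^2h^d\le C\|g\|_2^2 .$$

As $\psi^2h^d\asymp\epsilon^2\ell$, we get $k\le\ell^CN^{a^2}$. The set $\mathcal D$ is covered by $Ck$ caps of radius $h$, and the preceding bound applies. $\square$
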